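# A Short Proof that Equality-Constrained Monte Carlo Agrees Asymptotically with Control Variates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glynn and Szechtman proved that nonparametric maximum likelihood, subject to finitely many known means, yields an estimator within $o_p(n^{-1/2})$ of the optimal control variates estimator. This paper gives a short, self-contained proof for iid samples with finite second moments and a non-singular control covariance matrix. The likelihood weights are compared directly with the weights implicit in the control variates estimator, by subtracting one scalar identity from another. The proof needs no Lagrange multiplier, Taylor expansion, fixed point theorem, or convex hull lemma.

## 1 Introduction

Consider the problem of computing $\alpha=EX$ by simulation, when each run produces, along with the real-valued random variable (rv) $X$, a column vector $C\in\mathbb R^d$ known to have mean zero. Let $(X_1,C_1),\dots,(X_n,C_n)$ be independent and identically distributed (iid) copies of $(X,C)$, with sample means $\bar X_n$ and $\bar C_n$. If second moments are finite and $ECC^T$ is non-singular, the control variates estimator $\bar X_n(\lambda)=\bar X_n-\lambda^T\bar C_n$ has least variance at
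$$\lambda^*=(ECC^T)^{-1}EXC .$$

The same information can instead be used to reweight the sample. Call $p\in\mathbb R^n$ *feasible* if its components are non-negative and
$$\sum_{i=1}^n p_i=1,\qquad \sum_{i=1}^n p_iC_i=0. \tag{1}$$
The "constrained Monte Carlo" estimator is
$$\hat\alpha(n)=\sum_{i=1}^n p_i^*X_i,$$
where $p^*$ maximizes the likelihood $\prod_i p_i$ over the feasible vectors. (If no feasible vector has positive likelihood, put $\hat\alpha(n)=\bar X_n$.)

The principal limit theorem of Glynn and Szechtman ([4], Theorem 7) states that
$$\hat\alpha(n)=\bar X_n(\lambda^*)+o_p(n^{-1/2}), \tag{2}$$
provided that $ECC^T$ is non-singular, $EX^2<\infty$, and $C$ has finite fourth moments. The scalar case appears in [13]. The proof in [4] locates the Lagrange multiplier for (1) by a contraction argument. In the literature on empirical likelihood, (2) is known with only second moments on $C$; see, for example, Theorem 2.1 of [14]. The simplest earlier proof that we know follows Owen [7]: one shows that the multiplier exists, bounds it, and then expands it.

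This paper works with the weights themselves, and provides:

1. a deterministic bound (Theorem 1) on the distance between $\hat\alpha(n)$ and the usual control variates estimator, valid whenever an explicit sample statistic is less than one;
2. a proof of (2) from this bound (Theorem 2), assuming finite second moments and non-singularity of $ECC^T$;
3. a derivation, in Section 4, of the multiplier formula used in [4], and of rates of convergence under higher moment conditions.

Sections 2 and 3 contain the entire proof of (2). The only limit theorems they use are the law of large numbers, the central limit theorem (CLT), and dominated convergence. Section 5 compares the argument with earlier ones and credits the ideas that it takes from interior-point methods. For related equivalence results, see [2], [3], and [11].

## 2 Control Variates as a Weighted Average

Throughout, $\|\cdot\|$ is the Euclidean norm and sums run over $1\le i\le n$. Let
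$$S_n=\frac1n\sum_i (C_i-\bar C_n)(C_i-\bar C_n)^T .$$
When $S_n$ is non-singular, the usual estimators of $\lambda^*$ and $\alpha$ are
$$\lambda_1(n)=S_n^{-1}\,\frac1n\sum_i (C_i-\bar C_n)X_i,\qquad \alpha_1(n)=\bar X_n-\lambda_1(n)^T\bar C_n .$$

It is well known that $\alpha_1(n)$ is itself a weighted average of the $X_i$'s; see [2], [5], and [8]. Specifically, put
$$u_i=\bar C_n^TS_n^{-1}(C_i-\bar C_n),\qquad q_i=\frac{1-u_i}{n}.$$
The definitions give $\sum_i u_i=0$, $\;n^{-1}\sum_i u_iC_i=\bar C_n$, and $n^{-1}\sum_i u_iX_i=\lambda_1(n)^T\bar C_n$. Hence
$$\sum_i q_i=1,\qquad \sum_i q_iC_i=0,\qquad \sum_i q_iX_i=\alpha_1(n). \tag{3}$$

Thus $q$ satisfies (1), although some of its components may be negative. We measure its departure from uniform weighting by
$$\epsilon_n=\Big(\sum_i u_i^4\Big)^{1/2}.$$
When $S_n$ is singular, set $\epsilon_n=\infty$ and $\lambda_1(n)=0$.

## 3 Connection to Nonparametric Maximum Likelihood

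The statistic $\epsilon_n$ controls both the existence of $p^*$ and its distance from $q$. No probability is involved at this stage.

**Theorem 1.** Suppose that $\epsilon_n<1$. Then the maximizer $p^*$ exists, is unique, and has positive components. Furthermore,
$$n^{1/2}\,|\hat\alpha(n)-\alpha_1(n)|\le \frac{2\epsilon_n}{1-\epsilon_n}\Big(\frac1n\sum_i X_i^2\Big)^{1/2}. \tag{4}$$

**Proof.** Since $|u_i|<1$, we have $0<q_i<2/n$. By (3), $q$ is a feasible vector with positive likelihood. The feasible set is compact and convex, so $p^*$ exists and is positive, and it is unique because $\sum_i\log p_i$ is strictly concave.

Write $p_i^*=q_i(1+z_i)$. The vector $p^*+t(p^*-q)$ is feasible for small $|t|$, so its log-likelihood has derivative zero at $t=0$:
$$\sum_i\frac{z_i}{1+z_i}=\sum_i\frac{p_i^*-q_i}{p_i^*}=0. \tag{5}$$
Also, $1+u_i$ has the form $a+b^TC_i$, with $a$ and $b$ the same for every $i$. Since $p^*$ and $q$ both satisfy (1),
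$$\sum_i(1-u_i^2)z_i=n\sum_i(1+u_i)(p_i^*-q_i)=0. \tag{6}$$

Subtracting (5) from (6) gives the equality in
$$\frac{\|z\|^2}{1+\|z\|}\;\le\;\sum_i\frac{z_i^2}{1+z_i}\;=\;\sum_i u_i^2z_i\;\le\;\epsilon_n\|z\|. \tag{7}$$
The first inequality holds because $0<1+z_i\le1+\|z\|$, and the second is Cauchy-Schwarz. Hence $\|z\|\le\epsilon_n/(1-\epsilon_n)$. Finally,
$$|\hat\alpha(n)-\alpha_1(n)|=\Big|\sum_i q_iz_iX_i\Big|\le\frac2n\,\|z\|\Big(\sum_iX_i^2\Big)^{1/2},$$
which yields (4). ∎

It remains to check that $\epsilon_n$ is small in large samples. Let $\Rightarrow$ denote weak convergence. We write $\xi_n=o_p(a_n)$ if $\xi_n/a_n\Rightarrow0$, and $\xi_n=O_p(a_n)$ if the sequence $\xi_n/a_n$ is tight.

**Theorem 2.** Suppose that $EC=0$, that $E(X^2+\|C\|^2)<\infty$, and that $ECC^T$ is non-singular. Then, with probability tending to one, $p^*$ exists and is unique and positive. Furthermore,
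$$\hat\alpha(n)=\bar X_n(\lambda^*)+o_p(n^{-1/2})$$
as $n\to\infty$.

**Proof.** By the law of large numbers, $S_n\to ECC^T$, $\;\lambda_1(n)\to\lambda^*$, and $n^{-1}\sum_iX_i^2\to EX^2$ a.s. In particular, $S_n$ is a.s. non-singular for large $n$. By the CLT, $n^{1/2}\bar C_n=O_p(1)$.

Convexity of $\|\cdot\|^4$ gives $\sum_i\|C_i-\bar C_n\|^4\le 8\sum_i(\|C_i\|^4+\|\bar C_n\|^4)\le16\sum_i\|C_i\|^4$. So, when $S_n$ is non-singular,
$$\epsilon_n^2\le16\,\|S_n^{-1}n^{1/2}\bar C_n\|^4\,M_n,\qquad\text{where } M_n=\frac1{n^2}\sum_i\|C_i\|^4. \tag{8}$$
Under the fourth moment hypothesis of [4], $M_n\Rightarrow0$ simply because $EM_n=E\|C\|^4/n$. With only second moments, the same conclusion follows from
$$E\min(1,M_n)\le nE\min(1,\|C\|^4/n^2)=E\min(n,\|C\|^4/n)\to0,$$
where dominated convergence applies because $\min(n,\|C\|^4/n)\le\|C\|^2$.

Consequently, $\epsilon_n\Rightarrow0$. Theorem 1 therefore applies with probability tending to one, and shows that $\hat\alpha(n)-\alpha_1(n)=o_p(n^{-1/2})$. Since
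$$\alpha_1(n)-\bar X_n(\lambda^*)=(\lambda^*-\lambda_1(n))^T\bar C_n=o_p(n^{-1/2}), \tag{9}$$
the theorem follows. ∎

The hypotheses of Theorem 7 of [4] imply those of Theorem 2, so that result is now proved in full.

## 4 Multipliers and Rates of Convergence

In [4], the weights defining $\hat\alpha(n)$ are expressed through a root of
$$f_n(\nu)=\sum_i \frac{C_i}{n+\nu^TC_i}.$$
Our proof did not use this description. For completeness, we verify that it defines the same estimator.

**Theorem 3.** Suppose that $\epsilon_n<1$. Then $f_n$ has exactly one root $\nu_n$ at which all the denominators are positive, and $p_i^*=(n+\nu_n^TC_i)^{-1}$ for $1\le i\le n$.

**Proof.** Differentiating as in (5) shows that the vector $(1/p_i^*)$ is orthogonal to every $h\in\mathbb R^n$ for which $\sum_ih_i=0$ and $\sum_ih_iC_i=0$. Hence $1/p_i^*=\gamma+\nu_n^TC_i$ for some $\gamma\in\mathbb R$ and $\nu_n\in\mathbb R^d$. Averaging this relation with weights $p_i^*$ gives $\gamma=n$, and then $f_n(\nu_n)=0$ by (1).

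If $\nu$ is any root with positive denominators, then
$$0=(\nu-\nu_n)^T\big(f_n(\nu_n)-f_n(\nu)\big)=\sum_i\frac{((\nu-\nu_n)^TC_i)^2}{(n+\nu_n^TC_i)(n+\nu^TC_i)} .$$
The $C_i$'s span $\mathbb R^d$ because $S_n$ is non-singular, so $\nu=\nu_n$. ∎

Because (4) holds sample by sample, it also gives rates when more moments are available.

**Theorem 4.** In addition to the hypotheses of Theorem 2, suppose that $E\|C\|^4<\infty$. Then, almost surely, $\epsilon_n<1$ for all large $n$. The difference $\hat\alpha(n)-\alpha_1(n)$ is $O_p(n^{-1})$, and is $O(n^{-1}\log\log n)$ a.s. If also $E(X^2\|C\|^2)<\infty$, then
$$\hat\alpha(n)=\bar X_n(\lambda^*)+O(n^{-1}\log\log n)\quad\text{a.s.} \tag{10}$$

**Proof.** Put $r_n=(n^{-1}\log\log n)^{1/2}$. Since $nM_n\to E\|C\|^4$ a.s., (8) gives $\epsilon_n=O(n^{1/2}\|\bar C_n\|^2)$ a.s. The law of the iterated logarithm gives $\|\bar C_n\|=O(r_n)$ a.s., so $\epsilon_n\to0$ a.s. By (4),
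$$\hat\alpha(n)-\alpha_1(n)=O(\|\bar C_n\|^2)\quad\text{a.s.},$$
and both rates for this difference follow.

Under the last hypothesis, the law of the iterated logarithm applies to the sample means of $X$, $C$, $CC^T$, and $XC$. Since $\lambda_1(n)$ is a function of these means that is smooth near their limits, $\|\lambda_1(n)-\lambda^*\|=O(r_n)$ a.s. The identity in (9) then yields (10). ∎

The rate (10) is not part of the statement of Theorem 7 of [4], but it appears in the last display of that proof, without the condition $E(X^2\|C\|^2)<\infty$. Some such condition is needed for (10).

To see this, let $C$ be a symmetric scalar rv with $P(|C|>t)=t^{-5}$ for $t\ge1$, and let $X=\eta C^2$, where $\eta$ is an independent fair sign. Then $EX^2=EC^4<\infty$ and $\lambda^*=0$. The rv $XC$ is symmetric, with $P(|XC|>t)=t^{-5/3}$ for $t\ge1$, so $n^{-3/5}\sum_iX_iC_i$ converges weakly to a non-degenerate stable law. Since $\bar X_n\bar C_n=O_p(n^{-1})$, both $n^{2/5}\lambda_1(n)$ and $n^{1/2}\bar C_n$ have weak limits with no atom at zero. By (9) and the first part of Theorem 4, $n^{s}|\hat\alpha(n)-\bar X_n(\lambda^*)|\to\infty$ in probability for $9/10<s<1$, so (10) fails.

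## 5 Connections to Earlier Arguments

The usual proof of (2), following Owen [7], has four steps:

1. show that the origin is interior to the convex hull of the $C_i$'s with probability tending to one (see also [10] for a deterministic sufficient condition);
2. introduce the multiplier and derive the nonlinear system $f_n(\nu_n)=0$;
3. bound $\nu_n$, using the smallest eigenvalue of $\sum_iC_iC_i^T$ and the estimate $\max_i\|C_i\|=o_p(n^{1/2})$;
4. linearize both the system and the estimator, controlling the error in each.

Comparisons between nonlinear weights and regression weights are made in [1], [2], and [3], and these also proceed through the multiplier.

In the present proof, the first step reduces to the observation that $q$ is positive. The other three are replaced by (5)–(7). The saving comes from measuring $p^*$ against $q$, which already satisfies the constraints, rather than against the uniform weights. The first-order terms then cancel exactly in (6), so the first bound obtained is already the required error estimate.

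This cancellation is familiar in linear programming. There, $p^*$ is called the analytic center of the feasible polytope, and $q$ is the result of one Newton step from the uniform weights. The identity $(1-u)(1+u)=1-u^2$ is the device by which Roos and Vial [12] prove quadratic convergence of such steps. The left inequality in (7) is the logarithmic case of a standard inequality for self-concordant functions ([6], Section 4.1), and a similar treatment of denominators occurs in Owen's bound on the multiplier. Owen [9] has also used self-concordance for the numerical computation of empirical likelihood.

The estimate $\|z\|\le\epsilon_n/(1-\epsilon_n)$ should therefore be regarded as a version of known Newton step estimates. The contribution here is its direct derivation from (5) and (6), and the observation that it replaces the whole asymptotic analysis of the multiplier.
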